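# Ideal denoising in a library of bases by a change of variables

Claude

*Autonomous unpublished manuscript*

## Abstract

A signal $s\in\mathbb R^n$ is observed in standard Gaussian white noise. A library $\mathcal L$ of orthonormal bases is given, made up of $M$ distinct vectors in all. Put $\Lambda=\lambda^2(1+\sqrt{2\log M})^2$. The estimator $\hat s$ of Donoho and Johnstone finds the basis in which the data $y$ minimize $\sum_i\min(y_i^2[\mathcal B],\Lambda)$, and hard-thresholds there at level $\sqrt\Lambda$. Let $\mathcal R^*(s,\mathcal L)$ be the risk attained when an oracle supplies both the basis and the coordinates to keep.

**Theorem.** *For $\lambda>2$, with probability exceeding $1-e/M$,*

$$\|\hat s-s\|^2\le\frac{\lambda+2}{\lambda-2}\cdot\Lambda\cdot\mathcal R^*(s,\mathcal L).$$

This contains the theorem of Donoho and Johnstone, which assumes $\lambda>8$ and has the larger factor $(1-8/\lambda)^{-1}$.

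Our purpose is to give a simpler proof. Wherever the bound fails, an explicit affine map moves the noise to a point of much higher Gaussian density, while shrinking volumes by comparatively little. Since the density integrates to one, failure is rare. The proof needs no concentration inequality, tail estimate, covering argument or supremum of a random process.

**Key Words.** Best basis. Hard thresholding. Oracle inequality. Complexity penalty. Change of variables.

## 1 Introduction

Consider recovering $s\in\mathbb R^n$ from

$$y=s+z,\tag{1}$$

where $z$ has density $\varphi(z)=(2\pi)^{-n/2}e^{-\|z\|^2/2}$ and $\|\cdot\|$ is the Euclidean norm. Thresholding $y$ in an orthonormal basis works well when $s$ has few large coefficients in that basis [11]. The libraries of Coifman and Wickerhauser [8] offer exponentially many bases assembled from comparatively few vectors, and allow the data to choose among them.

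Donoho and Johnstone [12] proved that a suitable choice comes within a logarithmic factor of the performance of an oracle. They control the noise uniformly over pairs of sparse vectors, by means of Borell's inequality. The result later became part of the general theory of model selection [1, 5]. Dossal, Le Pennec and Mallat [10] gave a simplified proof of a version in expectation, which still rests on a concentration lemma.

Here we derive the full theorem from one pointwise inequality for $\varphi$, which we then integrate. Sections 2–4 use no result from the literature. Section 5 compares the argument with its closest predecessors.

## 2 Thresholding in a fixed basis

Let $x_i[\mathcal B]$ denote the coordinates of $x$ in an orthonormal basis $\mathcal B=\{b_1,\dots,b_n\}$. For $m\subset\mathcal B$, let $P_m$ be the orthogonal projection onto the span of $m$. Its rank is $|m|$. For every $c>0$,

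$$\min_{m\subset\mathcal B}\big\{\|x-P_mx\|^2+c|m|\big\}=\sum_i\min(x_i^2[\mathcal B],c),\tag{2}$$

because $b_i$ contributes $c$ if it belongs to $m$, and $x_i^2[\mathcal B]$ otherwise. The minimum is attained at $m=\{b_i:x_i^2[\mathcal B]>c\}$, for which $P_mx$ is the hard thresholding of $x$ at level $\sqrt c$.

For fixed $m$, the estimator $P_my$ has risk $E\|P_my-s\|^2=\|s-P_ms\|^2+|m|$. By (2), an oracle who knows $s$ would keep the coordinates with $|s_i[\mathcal B]|>1$, and attain the *ideal risk* of [11],

$$\mathcal R(s,\mathcal B)=\sum_i\min(s_i^2[\mathcal B],1).$$

## 3 Thresholding in a basis chosen from the data

Let $\mathcal L$ be a finite library of orthonormal bases whose union consists of $M$ vectors. The benchmark is now

$$\mathcal R^*(s,\mathcal L)=\min_{\mathcal B\in\mathcal L}\mathcal R(s,\mathcal B).$$

Set $t=\sqrt{2\log M}$ and $\Lambda=\lambda^2(1+t)^2$. As in Section 3 of [12], define

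$$\hat{\mathcal B}=\arg\min_{\mathcal B\in\mathcal L}\sum_i\min(y_i^2[\mathcal B],\Lambda),\qquad \hat s_i[\hat{\mathcal B}]=y_i[\hat{\mathcal B}]\,1_{\{|y_i[\hat{\mathcal B}]|>\sqrt\Lambda\}}.$$

Ties may be broken by any measurable rule. (The abstract of [12] prints $\Lambda^2$ in this criterion. Its Theorem 1 and the proof use $\Lambda$.)

**Theorem 1.** *Let $\lambda>2$ and $s\in\mathbb R^n$. With probability exceeding $1-e/M$,*

$$\|\hat s-s\|^2\le\frac{\lambda+2}{\lambda-2}\cdot\Lambda\cdot\mathcal R^*(s,\mathcal L).\tag{3}$$

For $\lambda>8$ we have

$$\frac{\lambda+2}{\lambda-2}=\Big(1-\frac4{\lambda+2}\Big)^{-1}<\Big(1-\frac8\lambda\Big)^{-1}.$$

Thus Theorem 1 of [12] follows, for the same estimator and with the same probability.

## 4 Proof by a change of variables

Call $m$ a *model* if it is a subset, possibly empty, of some basis in $\mathcal L$. By (2), $\hat s=P_{\hat m}y$ for a model $\hat m$ which minimizes $\|y-P_my\|^2+\Lambda|m|$ over all models. Fix a model $m_0$ minimizing $\|s-P_ms\|^2+\Lambda|m|$, and let $s^0=P_{m_0}s$, a nonrandom vector. Write

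$$k=|\hat m|,\qquad k_0=|m_0|,\qquad v=\hat s-s^0,$$

and define the complexities

$$K=\|\hat s-s\|^2+\Lambda k,\qquad K_0=\|s^0-s\|^2+\Lambda k_0.$$

We need three deterministic facts. The first two are also the starting point of [12].

**K1.** $\|\hat s-s\|^2\le K$ and $K_0\le\Lambda\,\mathcal R^*(s,\mathcal L)$.

The first inequality is clear. The second follows from (2), since $\min(x^2,\Lambda)\le\Lambda\min(x^2,1)$ when $\Lambda\ge1$.

**K2.** $2\langle z,v\rangle\ge K-K_0$.

Indeed, $\|y-\hat s\|^2+\Lambda k\le\|y-P_{m_0}y\|^2+\Lambda k_0\le\|y-s^0\|^2+\Lambda k_0$. Substitute $y=s+z$ at both ends and expand the squares.

**K3.** $\|v\|^2\le2(K+K_0)-2\Lambda(k+k_0)$.

This is the inequality $\|\hat s-s^0\|^2\le2\|\hat s-s\|^2+2\|s^0-s\|^2$.

By K1, Theorem 1 is a consequence of the following statement, which also sharpens the complexity bound of [12].

**Complexity Bound.** *Let $D=(\lambda-2)K-(\lambda+2)K_0$. Then $P(D>0)<e/M$.*

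**Proof.** Move the noise from $z$ to $z-v/\lambda$. By K2 and K3,

$$\|z\|^2-\|z-v/\lambda\|^2=\frac{2\lambda\langle z,v\rangle-\|v\|^2}{\lambda^2}\ \ge\ \frac D{\lambda^2}+2(1+t)^2(k+k_0).\tag{4}$$

Suppose $D>0$. Then $k+k_0\ge1$, for otherwise $\hat s=s^0=0$ and $D=-4\|s\|^2$. As $e^{(1+t)^2}\ge e^{1+t^2}\ge2M^2$, (4) gives

$$\frac{\varphi(z)}{\varphi(z-v/\lambda)}\le(2M^2)^{-(k+k_0)}\le2^{-k}M^{-k-1}.\tag{5}$$

Now $z-v/\lambda=T_{\hat m}(z)$, where for each fixed model $m$ we put

$$T_m(z)=z-\big(P_m(s+z)-s^0\big)/\lambda.$$

Hence, at every $z\in\mathbb R^n$,

$$1_{\{D>0\}}\,\varphi(z)\le\sum_m2^{-|m|}M^{-|m|-1}\,\varphi(T_m(z)).\tag{6}$$

The map $T_m$ is affine, and its linear part $I-P_m/\lambda$ has determinant $(1-1/\lambda)^{|m|}$. Therefore

$$\int\varphi(T_m(z))\,dz=(1-1/\lambda)^{-|m|}\le2^{|m|}.\tag{7}$$

There are at most $\binom Mj$ models of size $j$, so integrating (6) yields

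$$P(D>0)\le\sum_{j=0}^M\binom MjM^{-j-1}=\frac1M\Big(1+\frac1M\Big)^M<\frac eM.\qquad\blacksquare$$

## 5 Discussion

The proof of Theorem 1 is complete and does not depend on the remarks below.

**1. *Expectations.*** A bound in expectation is announced without proof in [12], and such bounds appear in [5, 10]. Here one comes from keeping the term $D/\lambda^2$ in (4). The left side of (6) may then be multiplied by $e^{D/(2\lambda^2)}$, so that

$$E\big[e^{D/(2\lambda^2)}1_{\{D>0\}}\big]<e/M.$$

Since $e^x\ge ex$, we get $E\max(D,0)\le2\lambda^2/M$. By K1,

$$E\|\hat s-s\|^2\le\frac{\lambda+2}{\lambda-2}\,\Lambda\,\mathcal R^*(s,\mathcal L)+\frac{2\lambda^2}{(\lambda-2)M}.$$

**2. *The best constant.*** The same argument, with different weights, shows that the 8 in the theorem of [12] can be replaced by 2.

Take $m_0$ to be the oracle's model instead. With $L=\|\hat s-s\|^2$ and $L_0=\|s^0-s\|^2$, this means $L_0+k_0=\mathcal R^*(s,\mathcal L)$. Fact K2 holds for any choice of $m_0$. In place of K3 use $\|v\|^2\le(1+2/\lambda)L+(1+\lambda/2)L_0$. Then

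$$2\lambda\langle z,v\rangle-\|v\|^2\ge(\lambda+1)(1-2/\lambda)L-(1+3\lambda/2)L_0+\lambda\Lambda(k-k_0).$$

On the event $(1-2/\lambda)L>\Lambda\mathcal R^*(s,\mathcal L)$, the right side strictly exceeds $\Lambda(2k+k_0)$, because $\lambda>2$ and $\Lambda>4$. Thus $v\ne0$, so $k+k_0\ge1$. The density ratio in (5) is therefore at most $(2M^2)^{-k-k_0/2}\le2^{-k}M^{-k-1}$. Integrating as before proves (3) with the factor $(1-2/\lambda)^{-1}$.

No number smaller than 2 will do. Take the standard basis alone, so that $M=n$. Let $s=(\sqrt\Lambda+\theta t,0,\dots,0)$ with $0<\theta<1$, so that $\mathcal R^*(s,\mathcal L)=1$. As $M\to\infty$, the event $-\theta t-1\le z_1\le-\theta t$ has probability $M^{-\theta^2+o(1)}$, which eventually exceeds $e/M$. On this event the first coordinate is discarded, and the loss is at least $\Lambda(1+\theta/\lambda+o(1))^2$. Letting $\theta\to1$, we see that any factor valid for all libraries is at least $(1+1/\lambda)^2$. For $c<2$ and large $\lambda$, this exceeds $(1-c/\lambda)^{-1}$.

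**3. *Earlier arguments.*** The reduction to complexities and the inequality K2 are taken from [12]. What remains after K2 is the dependence of $v$ on $z$. In [12] it is handled by taking a supremum over pairs of sparse vectors, slicing by complexity, projecting the noise onto the span of two models, and applying Borell's inequality. The proofs in [5, 10], and the recent treatment of Rademacher noise in [13], likewise rely on concentration. The notes [14] use a covering argument. In Section 4 these steps are replaced by the determinant in (7).

The closest precedents are of two kinds.

- Summing densities against weights that satisfy a Kraft-type inequality, as in (6), is the method of Barron and Cover [2] for countable families. Chatterjee and Barron [7] carry it over to $\ell^0$-penalized regression by discretizing the coefficients. The maps $T_m$ make discretization unnecessary, since the Jacobian accounts for the cost of fitting $|m|$ coefficients.
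- Dai, Rigollet, Xia and Zhang [9, Lemma A.1] and Bellec [3, Section 3] estimate exponential moments of expressions of the form $a\langle z,w\rangle-b\|w\|^2$, where $w$ is a difference of affine estimators, and then sum over the candidates. Exponential moments of the projected noise also underlie [4].

Identity (7) can itself be read as an exponential moment. With $v_m=P_my-s^0$, it says that

$$E\exp\Big(\frac{\langle z,v_m\rangle}{\lambda}-\frac{\|v_m\|^2}{2\lambda^2}\Big)=(1-1/\lambda)^{-|m|}.$$

This formula is classical, being a finite-dimensional case of the Gaussian change of variables studied by Cameron and Martin [6]. Our contribution, which we have not seen elsewhere, is to arrange the oracle inequality so that this is the only integral required. The exponential is then exactly a ratio of densities, and no quadratic form has to be estimated.

Several of the works above reach further in other directions, such as smaller penalties or non-Gaussian noise. The present argument relies on the form of the Gaussian density.

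## References

[1] A. Barron, L. Birgé and P. Massart, Risk bounds for model selection via penalization, *Probab. Theory Related Fields* **113** (1999), 301–413.

[2] A. R. Barron and T. M. Cover, Minimum complexity density estimation, *IEEE Trans. Inform. Theory* **37** (1991), 1034–1054.

[3] P. C. Bellec, Optimal bounds for aggregation of affine estimators, *Ann. Statist.* **46** (2018), 30–59. arXiv:1410.0346.

[4] E. Belitser and N. Nurushev, General framework for projection structures, arXiv:1904.01003.

[5] L. Birgé and P. Massart, Gaussian model selection, *J. Eur. Math. Soc.* **3** (2001), 203–268.

[6] R. H. Cameron and W. T. Martin, Transformations of Wiener integrals under a general class of linear transformations, *Trans. Amer. Math. Soc.* **58** (1945), 184–219.

[7] S. Chatterjee and A. Barron, Information theoretic validity of penalized likelihood, arXiv:1401.6714.

[8] R. R. Coifman and M. V. Wickerhauser, Entropy-based algorithms for best basis selection, *IEEE Trans. Inform. Theory* **38** (1992), 713–718.

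[9] D. Dai, P. Rigollet, L. Xia and T. Zhang, Aggregation of affine estimators, *Electron. J. Stat.* **8** (2014), 302–327. arXiv:1311.2799.

[10] Ch. Dossal, E. Le Pennec and S. Mallat, Bandlet image estimation with model selection, *Signal Processing* **91** (2011), 2743–2753. arXiv:0809.3092.

[11] D. L. Donoho and I. M. Johnstone, Ideal spatial adaptation by wavelet shrinkage, *Biometrika* **81** (1994), 425–455.

[12] D. L. Donoho and I. M. Johnstone, Ideal denoising in an orthonormal basis chosen from a library of bases, *C. R. Acad. Sci. Paris Sér. I Math.* **319** (1994), 1317–1322.

[13] P. Massart and V. Rivoirard, Concentration inequalities and cut-off phenomena for penalized model selection within a basic Rademacher framework, arXiv:2504.17559.

[14] P. Rigollet, *18.S997: High Dimensional Statistics*, lecture notes, MIT, 2015.
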